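# Optimal rates for learning structured approximations of combinatorial optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pipeline that chains a linear statistical model and a combinatorial optimization layer can be trained on unsolved instances of a hard problem. Parmentier proved that, if some parameter makes the pipeline a stable approximation algorithm with relative gap $a$, then a randomized pipeline learned from $n$ instances has expected gap $a+O(n^{-1/4})$. We determine the optimal rate under the same hypotheses. With $d$ features and a sensitivity bound $S\ge1$, a new learning problem gives a deterministic pipeline with expected gap
$$a+O\Big(a\sqrt{\tfrac dn\log\tfrac{eS}{a}}+\tfrac dn\log\tfrac{eSn}{d}\Big).$$
We prove a matching lower bound. We also show that the square-root term disappears when the optimal values of the training instances are known, and that no tuning of the Gaussian perturbation used so far reaches the optimal rate. Finally, for every compact parameter set, we identify the minimax excess risk of learning with perturbed losses in terms of a Shannon capacity, with an asymptotically exact constant.

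## 1 Introduction

Machine learning pipelines with a combinatorial optimization (CO) layer are now a common way to build heuristics. Given an instance $x$ of a hard problem
$$\min_{y\in\mathcal Y(x)}c(y,x),\tag{Pb}$$
a statistical model predicts a vector $\theta=f_w(x)$, and the pipeline returns a solution of an easier problem
$$\min_{y\in\mathcal Y(x)}g(y,\theta).\tag{CO-layer}$$
Any post-processing is included in the cost $c$. The same parameter $w\in\mathbb R^d$ serves for instances of all sizes.

**Running example: two stage spanning tree.** Here one builds a maximum weight spanning tree, choosing some edges before a scenario is revealed and the others afterwards. The single scenario version is solved by Kruskal's algorithm and can serve as the layer. Parmentier (2025) shows that one value of $w$ recovers the guarantee of Escoffier et al. (2010), a relative gap $a=1/2$. He also shows that this guarantee degrades at most linearly when $\theta$ is perturbed.

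**Learning algorithm.** In *learning by experience*, $w$ is chosen by running the pipeline on $n$ training instances whose optimal solutions are unknown. We ask how fast the expected gap of the learned pipeline can be brought down to $a$.

**Related works.** The closest work is that of Parmentier (2025), whose statements we quote from the arXiv version. He minimizes the empirical cost over $w\in[-M,M]^d$ after adding to $w$ a Gaussian noise of strength $\sigma$. His Theorem 2 bounds the excess perturbed risk by $O(Md/(\sigma\sqrt n))$, and his Theorem 3 deduces the gap $a+O(n^{-1/4})$. He asks whether a factor $\sqrt d$ can be saved. Aubin-Frankowski et al. (2024) perturb $\theta$ instead of $w$. They obtain an estimation error of order $1/(\sigma\sqrt n)$ and control the perturbation bias under assumptions on the instance distribution. Schiffer et al. (2026) survey the area.

For linear layers, the results of Balcan et al. (2021) give $n^{-1/2}$ bounds that depend on the number of feasible solutions. El Balghiti et al. (2019) prove margin bounds when the true cost is linear as well. Fatemi et al. (2026) obtain tight rates for noiseless inverse optimization, where optimal solutions are observed.

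Several of our tools come from other areas. Perturbed losses fall under PAC-Bayesian theory (McAllester, 1999; Catoni, 2007), and Eldowa et al. (2024) bound a full-information regret by a Shannon capacity. The upper bounds in Theorem 2 and Proposition 9 below are applications of this theory, and we regard them as the baseline to beat. The Lipschitz envelope that we use is the Pasch–Hausdorff envelope, which also appears in distributionally robust optimization (Shafiee et al., 2023). Taking it in parameter space is close in spirit to sharpness-aware minimization (Foret et al., 2021). Our penalty is an analogue of the variance penalty of Maurer and Pontil (2009).

**Contributions.** The table gives the gap in excess of $a$, at fixed confidence and up to constants. The sensitivity bound $S\ge 1$ is defined in Section 2, and $\zeta_0=\frac dn\log\frac{eSn}{d}$.

| Learning problem | Gap minus $a$ | Reference |
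|---|---|---|
| Perturbed, earlier bound | $S^{1/2}d^{3/4}n^{-1/4}$ | Parmentier (2025) |
| Perturbed, best $\sigma$ | $\sqrt{a\zeta_0}+\zeta_0$ | Proposition 9 |
| Envelope | $a\sqrt{\frac dn\log\frac{eS}a}+\zeta_0$ | Theorems 4 and 7 |
| Envelope, optimal values known | $\zeta_0$ | Theorems 4 and 7 |

1. We introduce the envelope learning problem and prove the last two rates. The learned pipeline is deterministic, and the learner does not need to know $a$.
2. We prove that both rates are optimal, jointly in $a$, $d$, $S$, $n$ and the confidence level, already for linear layers.
3. We prove that empirical cost minimization, perturbed or not, cannot beat the second row. A change of learning problem is therefore necessary.
4. We determine the minimax excess perturbed risk for every compact parameter set and every $\sigma$.

Section 2 states the hypotheses, and Section 3 formulates the learning problems. Section 4 contains the results. Theorem 2 is proved in Appendix A.

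## 2 Pipelines with combinatorial optimization layers

The instance $x$ is random with law $\mu$, and $\mathcal Y(x)$ is finite. Let $c^*(x)$ be the value of (Pb), and let $u(x)>0$ be a known normalization. Set
$$\ell(w,x)=\frac1{u(x)}\max\Big\{c(y,x):y\in\operatorname*{argmin}_{y'\in\mathcal Y(x)}g(y',f_w(x))\Big\},\qquad \ell^*(x)=\frac{c^*(x)}{u(x)}.$$
We assume $0\le\ell^*\le\ell\le1$. The *expected gap* of a parameter $w$, and that of a distribution $Q$ of parameters, are
$$G(w)=\mathbb E[\ell(w,x)-\ell^*(x)],\qquad G(Q)=\int G\,dQ.$$
The parameter set $W\subseteq[-M,M]^d$ is compact and nonempty. We assume that all functions and all selections of minimizers are measurable. The letters $K$ and $k$ denote positive universal constants, which may change from line to line.

**Hypotheses.** We use those of Parmentier (2025, Theorem 3), and also allow $a=0$. They are required for almost every $x$.

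* **(H1)** $f_w(x)=(\langle w,\phi(i,x)\rangle)_{i\le d(x)}$, with $\|\phi(i,x)\|_2\le\kappa$.
* **(H2)** There are $\tilde w\in W$, $a\in[0,1]$, $b>0$ and $\beta\in\{1,2\}$, independent of $x$, such that for all $\mathbf p\in\mathbb R^{d(x)}$, every minimizer $y$ of $g(\cdot,f_{\tilde w}(x)+\mathbf p)$ satisfies
$$c(y,x)-c^*(x)\le a\,u(x)+b\|\mathbf p\|_\beta.$$

**Sensitivity.** Define
$$\rho_x(v)=\frac{b\|f_v(x)\|_\beta}{u(x)},\qquad B(x)=\frac{b\kappa\,d(x)^{1/\beta}}{u(x)},\qquad B=\mathbb E B(x),$$
and let $S$ be any number with $S\ge\max(1,MB)$. By (H1), $\rho_x$ is a seminorm. Let $Z$ be a standard Gaussian vector in $\mathbb R^d$. Since $\mathbb E|\langle Z,\phi(i,x)\rangle|^\beta\le\kappa^\beta$, the Cauchy–Schwarz and Jensen inequalities give
$$\rho_x(v)\le B(x)\|v\|_2,\qquad \mathbb E_Z\,\rho_x(Z)\le B(x).\tag{1}$$
Taking $\mathbf p=f_{v-\tilde w}(x)$ in (H2) gives
$$\ell(v,x)\le\ell^*(x)+a+\rho_x(v-\tilde w)\qquad\text{for all }v\in\mathbb R^d.\tag{2}$$
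Our upper bounds use the hypotheses only through (1) and (2).

## 3 Learning by experience

The training instances $x_1,\dots,x_n$ are i.i.d. with law $\mu$. For a function $h(w,x)$, we write $Ph_w=\mathbb E h(w,x)$ and $P_nh_w=\frac1n\sum_ih(w,x_i)$.

A *learner by experience* observes, for each $x_i$, the features, the layer, the number $u(x_i)$ and the whole function $w\mapsto\ell(w,x_i)$. It does not observe $c^*(x_i)$. It may be randomized, and it returns a distribution on $\mathbb R^d$, possibly a point mass.

### 3.1 Perturbed learning problem

For $\sigma>0$, let $Q_w$ be the law of $w+\sigma Z$, and write $h^\sigma(w,x)=\mathbb E_Zh(w+\sigma Z,x)$. Parmentier's learner returns $Q_{\hat w_\sigma}$, where
$$\hat w_\sigma\in\operatorname*{argmin}_{w\in W}P_n\ell^\sigma_w.\tag{3}$$
The case $\sigma=0$ is plain empirical cost minimization.

### 3.2 Envelope learning problem

Averaging makes the loss Lipschitz, but it may spoil the guarantee of $\tilde w$. We use instead the *envelope* and the associated *regret*
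$$\bar\ell(w,x)=\sup_{v\in W}\{\ell(v,x)-\rho_x(v-w)\},\qquad r(w,x)=\big(\bar\ell(w,x)-m(x)\big)_+,$$
where $m(x)=\min_{v\in W}\bar\ell(v,x)$. Both are defined for all $w\in\mathbb R^d$, and $r=\bar\ell-m$ on $W$. Neither involves $c^*$.

Call a function $h(w,x)$ *regular* if it takes values in $[0,1]$ and $|h(w,x)-h(v,x)|\le\rho_x(w-v)$ for all $v,w\in\mathbb R^d$.

**Proposition 1.** *Under (H1), we have $\ell\le\bar\ell$ on $W$, and $r$ is regular. If (H2) also holds, then $\bar\ell(\tilde w,x)\le\ell^*(x)+a$ and $r(\tilde w,x)\le a$.*

*Proof.* Choosing $v=w$ gives $\ell\le\bar\ell$ on $W$, hence $m\ge\ell^*\ge0$. The envelope is at most $1$ and is a supremum of functions that are $1$-Lipschitz for $\rho_x$. Hence $r$ is regular. Inequality (2) gives the bound on $\bar\ell(\tilde w,x)$, and $m\ge\ell^*$ then gives the bound on $r(\tilde w,x)$. ∎

Suppose that $n\ge d$. Put $\nu=d/n$, fix $\delta\in(0,1)$, and define
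$$\psi(s)=s\sqrt{\frac{d\log(eS/s)+\log(1/\delta)}n},\qquad\zeta=\frac{d\log(eS/\nu)+\log(1/\delta)}n,$$
with $\psi(0)=0$. On $[0,1]$, the function $\psi$ is continuous and increasing, and $\psi(s)/s$ is decreasing. Since $\nu^2\le\nu\le\zeta$, we have
$$\psi(\nu)=\nu\sqrt\zeta\le\zeta.\tag{4}$$
The *envelope learning problem* penalizes the largest regret observed:
$$\hat w\in\operatorname*{argmin}_{w\in W}\ \big\{P_nr_w+K_0\,\psi(R(w))\big\},\qquad R(w)=\max_{i\le n}r(w,x_i).\tag{5}$$
Here $K_0$ is a universal constant, fixed in the proof of Theorem 4. The objective is continuous, so a minimizer exists. Problem (5) uses $b$, $\beta$ and a bound on $B$, as does the tuning of $\sigma$ in (3). It uses neither $a$ nor $\tilde w$.

## 4 Learning rate and approximation ratio

We first settle the learning rate for perturbed losses, which also provides tools for the sequel. We then bound the gap of the solution of (5) and prove that the bound is optimal.

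### 4.1 Learning with perturbed bounded losses

In this subsection, $\ell$ is an arbitrary loss with values in $[0,1]$, and $n\ge1$. Let $L(w)=P\ell^\sigma_w$ and $L^*=\min_WL$. The minimax excess risk is
$$\mathcal E_n=\sup_\ell\ \inf_{\hat v}\ \sup_\mu\ \mathbb E[L(\hat v)-L^*],$$
where the first supremum is over all instance spaces and losses, and $\hat v$ ranges over all estimators with values in $W$. The *capacity* of $W$ is
$$\mathcal C=\sup_U I(U;U+\sigma Z),$$
where $I$ is the mutual information and $U$ ranges over random vectors in $W$ independent of $Z$. The power-constrained capacity formula (Shannon, 1948) gives
$$\mathcal C\le\tfrac d2\log(1+M^2/\sigma^2).\tag{6}$$
Let $\mathrm{kl}(p\|q)$ be the Kullback–Leibler divergence between Bernoulli laws, and set
$$V(z)=\max\{q-p:\ 0\le p\le q\le1,\ \mathrm{kl}(p\|q)\le z\}.$$
The function $V$ is concave because $\mathrm{kl}$ is jointly convex. Pinsker's inequality gives $V(z)\le\sqrt{z/2}$, and the choice $q=1/2$ shows that $V(z)\sim\sqrt{z/2}$ as $z\to0$.

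**Theorem 2.** *Let $W$ be compact with at least two points, and let $\sigma>0$.*

1. *The estimator (3) satisfies $\mathrm{kl}\big(L^*\,\|\,\mathbb EL(\hat w_\sigma)\big)\le\mathcal C/n$. With probability at least $1-\delta$,*
$$L(\hat w_\sigma)-L^*\le\sqrt{\frac{\mathcal C}{2n}}+\sqrt{\frac{2\log(1/\delta)}n}.$$
2. *For every $n\ge1$,*
$$\max\{k,\ 1-11\,\mathcal C^{-1/3}\}\;V(\mathcal C/n)\ \le\ \mathcal E_n\ \le\ V(\mathcal C/n).$$

The new part is the lower bound. It shows that $\mathcal E_n\sim V(\mathcal C/n)$ as $\mathcal C\to\infty$, uniformly in $n$, in the dimension and in the shape of $W$.

**Learning rate on the cube.** For $W=[-M,M]^d$, the entropy power inequality gives $\mathcal C\ge\frac d2\log(1+\frac{2M^2}{\pi e\sigma^2})$. Hence $\mathcal E_n$ has order
$$\min\Big\{1,\sqrt{\tfrac dn\log(1+M^2/\sigma^2)}\Big\}.$$
Compared with $Md/(\sigma\sqrt n)$, the extra factor $\sqrt d$ is gone and the dependence on $M/\sigma$ is logarithmic.

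We will also use the following form of Catoni's (2007) bound, whose short proof is recalled in Appendix A.

**Lemma 3.** *Let $h$ take values in $[0,1]$, let $\lambda>0$, and set $\Phi_\lambda(q)=-\log(1-q+qe^{-\lambda})$. There is a random variable $\Lambda$ with $\mathbb Ee^\Lambda\le1$ such that*
$$\Phi_\lambda(Ph^\sigma_w)\le\lambda P_nh^\sigma_w+(\mathcal C+\Lambda)/n\qquad\text{for all }w\in W.$$

### 4.2 Approximation ratio of the learned pipeline

**Theorem 4.** *Assume (H1) and (H2). Let $S\ge\max(1,MB)$, $n\ge d$ and $\delta\in(0,1)$.*

1. *With probability at least $1-\delta$, the solution of (5) satisfies*
$$G(\hat w)\le a+K\underbrace{a\sqrt{\frac{d\log(eS/a)+\log(1/\delta)}n}}_{\psi(a):\ \text{price of unknown optimal values}}+K\underbrace{\frac{d\log(eSn/d)+\log(1/\delta)}n}_{\zeta:\ \text{price of rare instances}}.$$
2. *Suppose that the values $c^*(x_i)$ are known, and let $\check w$ minimize $\max_i\{\bar\ell(w,x_i)-\ell^*(x_i)\}$ over $W$. With probability at least $1-\delta$, we have $G(\check w)\le a+K\zeta$.*

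We discuss the statement first and then prove it.

**Approximation ratio guarantee.** The term of order $n^{-1/2}$ contains no $\log n$, and it is a relative error on $a$. The better the encoded algorithm, the faster its guarantee is recovered. For $a=0$, the rate is $\log(n)/n$. On the running example, costs are nonpositive, and adding $u(x)\ge|c^*(x)|$ to all of them puts the loss in $[0,1]$. At fixed confidence, the gap is then $\frac12+O(\sqrt{d\log(eS)/n})$.

**Large instances.** The size $d(x)$ of the instances enters only through $\log S$. If $B$ is infinite, we can fix $\tau>0$ and replace $\ell$, $\ell^*$, $\rho_x$ and $B(x)$ by zero whenever $B(x)>\tau$. This preserves (1) and (2). The theorem then holds with $S=\max(1,M\tau)$ and an additional term $\mathbb P(B(x)>\tau)$.

**Proof of Theorem 4.** We cut the regret at a level $s$. The part below $s$ fluctuates on the scale $s/\sqrt n$. If $s\ge R(w)$, the part above $s$ vanishes on the training set, and it therefore generalizes at a fast rate. The next two lemmas treat these parts.

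**Lemma 5.** *Let $h$ be regular with values in $[0,s]$, where $0<s\le1$. With probability at least $1-\delta'$,*
$$\sup_{w\in W}|Ph_w-P_nh_w|\le Ks\sqrt{\frac{d\log(eS/s)+\log(1/\delta')}n}.$$

*Proof.* Fix the sample, and let $\hat\rho=\frac1n\sum_i\rho_{x_i}$ and $\hat B=\frac1n\sum_iB(x_i)$. Consider $N$ points of $W$ at pairwise $\hat\rho$-distance greater than $\varepsilon$. If $\hat B=0$, then $N=1$. Otherwise take $\sigma=\varepsilon/(4\hat B)$. By (1) and Markov's inequality, $\hat\rho(\sigma Z)<\varepsilon/2$ with probability at least $1/2$. A point chosen uniformly among the $N$ is thus recovered from its perturbed version with probability at least $1/2$. Fano's inequality and (6) give
$$\log N\le2\mathcal C+2\log2\le2d\log(2+8M\hat B/\varepsilon).$$
A maximal such family is an $\varepsilon$-cover of $W$ for $\hat\rho$.

We have $P_n(h_w-h_v)^2\le s\hat\rho(w-v)$. The choice $\varepsilon=s\tau^2$ therefore gives an $s\tau$-cover of $\{h_w:w\in W\}$ in $L_2(P_n)$. Symmetrization and Dudley's entropy bound yield
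$$\mathbb E\sup_{w\in W}|Ph_w-P_nh_w|\le\frac{Ks}{\sqrt n}\,\mathbb E\int_0^1\sqrt{d\log\Big(2+\frac{8M\hat B}{s\tau^2}\Big)}\,d\tau\le Ks\sqrt{\frac{d\log(eS/s)}n}.$$
The last step uses concavity in $\hat B$ and $M\mathbb E\hat B\le S$. Changing one instance changes the supremum by at most $s/n$, so McDiarmid's inequality concludes. ∎

**Lemma 6.** *Let $h$ be regular. With probability at least $1-\delta'$, every $w\in W$ with $P_nh_w=0$ satisfies*
$$Ph_w\le K\,\frac{d\log(eS/\nu)+\log(1/\delta')}n.$$

*Proof.* Take $\sigma=M\nu/S$, so that $\mathcal C\le d\log(eS/\nu)$ by (6). Let $\omega(x)=\min(1,\sigma B(x))$. Regularity and (1) give $|h^\sigma(w,x)-h(w,x)|\le\omega(x)$, and we have $P\omega\le\nu$. Since $e^\omega\le1+2\omega$, we get $\mathbb Ee^{nP_n\omega}\le e^{2n\nu}$.

Apply Lemma 3 with $\lambda=1$, for which $\Phi_1(q)\ge q/2$. By Markov's inequality, with probability at least $1-\delta'$, we have both $\Lambda\le\log(2/\delta')$ and $P_n\omega\le2\nu+\log(2/\delta')/n$. On this event, $P_nh_w=0$ implies
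$$Ph_w\le\nu+Ph^\sigma_w\le\nu+2P_n\omega+\frac{2(\mathcal C+\Lambda)}n\le5\nu+\frac{2\mathcal C+4\log(2/\delta')}n.\qquad∎$$

Let $\mathcal D$ be the set of powers of $2$ in $[\nu,1]$. For each $s\in\mathcal D$, apply Lemma 5 to $\min(r,s)$ and Lemma 6 to $(r-s)_+$, both with $\delta'=\delta s/4$. These functions are regular, and the failure probabilities add up to at most $\delta$. Moreover,
$$\log(4/s)\le2d\log(eS/s)\le2d\log(eS/\nu).$$
Hence there is a universal $K_1$ such that, with probability at least $1-\delta$,
$$|Pr_w-P_nr_w|\le K_1(\psi(s)+\zeta)\qquad\text{for all }s\in\mathcal D\text{ and }w\in W\text{ with }R(w)\le s.$$
Given $w$, take the smallest admissible $s$. It lies between $\max(R(w),\nu)$ and twice this number, so (4) gives $\psi(s)\le2\psi(R(w))+2\zeta$. Setting $K_0=2K_1$, we obtain
$$|Pr_w-P_nr_w|\le K_0\psi(R(w))+3K_1\zeta\qquad\text{for all }w\in W.$$
We use this inequality at $\hat w$, then the optimality of $\hat w$ in (5), and then the inequality at $w$. This gives
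$$Pr_{\hat w}\le Pr_w+2K_0\psi(R(w))+6K_1\zeta\qquad\text{for all }w\in W.\tag{7}$$
Take $w=\tilde w$ and add $P(m-\ell^*)$ to both sides. By Proposition 1, the left-hand side becomes at least $G(\hat w)$, while $P(\bar\ell_{\tilde w}-\ell^*)\le a$ and $R(\tilde w)\le a$. This proves part 1.

For part 2, the function $h=(\bar\ell-\ell^*-a)_+$ is regular. Proposition 1 and the definition of $\check w$ give $P_nh_{\check w}=0$. Lemma 6 then yields $G(\check w)\le a+Ph_{\check w}\le a+K\zeta$. ∎

**Resolution of the learning problem.** Finitely many runs of the pipeline suffice. Let $\varepsilon=M\nu/S$, and let $W'\subseteq W$ be a Euclidean $\varepsilon$-net with at most $\lceil2S\sqrt d/\nu\rceil^d$ points. Define $\bar\ell$, $m$ and $r$ with $W'$ in place of $W$. Then solve (5) on $W'$ by enumeration, with $r$ replaced by $r'=(r-\varepsilon B(x))_+$. This takes $n|W'|$ evaluations of $\ell$.

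If $w_0\in W'$ is within $\varepsilon$ of $\tilde w$, then (1) and (2) give $\bar\ell(w_0,x)\le\ell^*(x)+a+\varepsilon B(x)$, so $r'(w_0,x)\le a$. The proof of (7) uses only regularity, so it applies to $r'$. As $\varepsilon B\le\nu$, part 1 holds with an additional term $2\nu\le2\zeta$.

### 4.3 Optimality of the rate

A layer is *linear* if $g(y,\theta)=\langle y,\theta\rangle$.

**Theorem 7.** *Let $n\ge d\ge2$, $W=[-M,M]^d$, $S\ge1$, $a\in[0,1/2]$ and $0<\delta\le1/16$. For every learner by experience, even one that knows these parameters, there is a problem with a linear layer satisfying (H1), (H2) and $MB\le S$ on which the output $Q$ obeys*
$$G(Q)\ge a+k\min\{1,\psi(a)+\zeta\}$$
*with probability at least $\delta$. For learners that observe all the costs $c(y,x_i)$, the same holds with $a+k\min\{1,\zeta\}$.*

The loss of a linear layer is invariant under positive scaling of $w$. We therefore need a packing by points of equal norm.

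**Lemma 8.** *For $d\ge2$ and every integer $q\ge16$, there are points $v_0,\dots,v_N\in[-M,M]^d$ of equal Euclidean norm, with $N\ge\max(16,q^{d/12})$, such that*
$$\|v_i-v_j\|_2\ge M\sqrt d/q\quad(i\ne j),\qquad\|v_0-v_j\|_2\ge M\sqrt d/2\quad(j\ne0).$$

*Proof.* Let $d'=\lfloor d/2\rfloor\ge d/3$. We use the Gilbert–Varshamov argument. Starting from the $q$ constant words, greedily select words of $\{1,\dots,q\}^{d'}$ at pairwise Hamming distance at least $d'/2$. Each word excludes at most $2^{d'}q^{d'/2}$ words, so we obtain at least $(q/4)^{d'/2}\ge q^{d'/4}$ of them.

Replace each letter $l$ by $M(\cos\frac{\pi l}q,\sin\frac{\pi l}q)$, and let $v_0$ repeat the pair $(0,-M)$. Append a zero if $d$ is odd. Distinct letters are at distance at least $3M/q$ from one another, and at least $\sqrt2M$ from $(0,-M)$. Summing the squared distances gives the claim. ∎

**Proof of Theorem 7.** *Construction.* Choose $q\ge16$, $t\le1/128$ and $\eta\le1/2$ with
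$$4qt\eta\le S.\tag{8}$$
Let $f_w(x)=w$, $\kappa=1$, $\beta=2$ and $b=S/(2M\sqrt d)$. The feasible solutions are $-v_1,\dots,-v_N$ and their barycenter $\bar y$. Thus $-v_j$ is optimal for the layer exactly when $v_j$ is a nearest point to $\theta$ among $v_1,\dots,v_N$. Let $A_j$ be the set of $\theta$ for which it is the unique nearest point.

An instance is a triple $(u,\xi,z)$ with $\xi\in\{0,1\}^N$ and $z\in[0,a]$. The costs are
$$c(-v_j,x)=u(a+\eta\xi_j),\qquad c(\bar y,x)=uz.$$
The solution $\bar y$ is the cheapest, and it is optimal for the layer only when all solutions tie. Hence $\ell^*=z$, and $\ell$ does not depend on $z$.

For $J\in\{1,\dots,N\}$, we define a law $\mu_J$. With probability $1-t$, the instance is $(1,0,0)$. Otherwise it is *active*: then $u=t$, $z=\eta\xi_J$, and $\xi$ has a law specified below. Since $\mathbb E[1/u]\le2$, we have $MB\le S$.

Hypothesis (H2) holds with $\tilde w=v_J$. Indeed, $c(-v_J,x)-c^*(x)=au$, and every solution has $c-c^*\le au+t\eta$. If $-v_j$ with $j\ne J$ is optimal at $v_J+\mathbf p$, then $\|\mathbf p\|_2\ge M\sqrt d/(2q)$. By (8), $b\|\mathbf p\|_2\ge S/(4q)\ge t\eta$.

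In each case below, $\gamma=\eta\,\mathbb E[\xi_j-\xi_J]$ is positive and is the same for all $j\ne J$. Thus $G\ge a$ everywhere, and $G\ge a+\gamma$ outside $A_J$. Let $\hat J$ be the index $j$ with $Q(A_j)>1/2$, chosen arbitrarily if there is none. Then
$$\hat J\ne J\quad\Longrightarrow\quad G(Q)\ge a+\gamma/2.$$
It suffices to show that $\mathbb P(\hat J\ne J)\ge\delta$ for some $J$.

*The term $\zeta$.* Take $\eta=1/2$. On active instances, let $\xi_J=0$ and let the other bits be independent and fair. Then $\gamma=t/4$ and $z=0$, so we may let the learner observe the whole instance.

Put $X=S/\nu\ge1$, and first choose
$$t=\tfrac1{128}\min\{1,\nu\log(eX)\},\qquad q=\lceil16\sqrt X\rceil.$$
Condition (8) follows from $\log(eX)\le2\sqrt X$. Also $\log N\ge\frac d{24}\log(eX)\ge2nt$. Take as reference the law under which all the bits of an active instance are fair and $z=0$. With respect to it, the density of the sample under any $\mu_J$ is at most $2^T$, where $T$ is the number of active instances. The success probability averaged over $J$ is therefore at most
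$$\mathbb E[2^T]/N\le e^{nt}/N\le N^{-1/2}\le1/4.$$

Next choose $t=\frac1{128}\min\{1,\log(1/\delta)/n\}$ and $q=16$, so that (8) holds again. With probability $(1-t)^n\ge e^{-2nt}\ge\sqrt\delta$, no training instance is active, and the sample carries no information on $J$. The average error probability is at least $\frac{15}{16}\sqrt\delta\ge\delta$. One of the two choices gives $\gamma\ge k\min(1,\zeta)$, which proves the second claim of the theorem.

*The term $\psi(a)$.* Suppose that $a>0$. Take
$$\eta=a,\qquad t=\tfrac1{128},\qquad q=\lceil16S/a\rceil,\qquad\varepsilon=\tfrac14\min\{1,\psi(a)/a\}.$$
Then (8) holds and $\log N\ge\frac d{12}\log(eS/a)$. On active instances, let the bits be independent, with mean $1/2-\varepsilon$ for $\xi_J$ and mean $1/2$ for the others. Thus $\gamma=at\varepsilon=\min\{a,\psi(a)\}/512$.

A learner by experience sees only $(u,\xi)$. For two distinct values of $J$, the divergence between the laws of its observations is
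$$D=nt\varepsilon\log\frac{1+2\varepsilon}{1-2\varepsilon}\le8nt\varepsilon^2\le\frac{d\log(eS/a)+\log(1/\delta)}{256}\le\frac12\max\Big\{\log N,\log\frac1\delta\Big\}.$$
If the maximum is $\log N$, Fano's inequality gives an error probability at least $1-(D+\log2)/\log N\ge1/4$. Otherwise the Bretagnolle–Huber inequality gives, for some $J$, an error probability at least $e^{-D}/4\ge\sqrt\delta/4\ge\delta$.

Together with the bound for $\zeta$, this proves the theorem when $\psi(a)\le a$. If $\psi(a)>a$, the bound for $\zeta$ suffices. Indeed, either $a\ge\nu$ and $\zeta\ge(\psi(a)/a)^2>1$, or $a<\nu$ and $\psi(a)\le\zeta$ by (4). ∎

### 4.4 Influence of the perturbation

We finally determine what Problem (3) can achieve. Recall that $\zeta_0=\nu\log(eS/\nu)$.

**Proposition 9.** *Let $n\ge d$ and $S\ge1$.*

1. *Assume (H1), (H2) and $MB\le S$. For $\sigma=M\nu/S$, we have $\mathbb EG(Q_{\hat w_\sigma})\le a+K(\sqrt{a\zeta_0}+\zeta_0)$.*
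2. *Let $d\ge2$, $W=[-M,M]^d$ and $\zeta_0\le a\le1/2$. For every $\sigma\ge0$, there is a problem with a linear layer satisfying (H1), (H2) and $MB=S$ on which $G(Q_{\hat w_\sigma})\ge a+k\sqrt{a\zeta_0}$ with probability at least $1/2$.*

For fixed $a>0$, Problem (3) thus loses a factor of order $\sqrt{\log n}$ compared with (5). For $a=n^{-1/2}$ and fixed $d$ and $S$, its gap exceeds $a$ by $n^{-3/4}$ instead of $n^{-1}$, up to logarithms.

*Proof.* For part 1, apply Theorem 2 to the loss $\ell-\ell^*$, which has the same empirical minimizers as $\ell$. By (1) and (2), $L^*\le a+\sigma B\le a+\nu$. By (6), $\mathcal C/n\le\zeta_0$. The inequality $\mathrm{kl}(p\|q)\ge(q-p)^2/(2q)$, valid for $p\le q$, gives $\mathbb EL(\hat w_\sigma)\le L^*+\sqrt{2L^*\zeta_0}+2\zeta_0$, and the claim follows.

For part 2, let $\gamma=k_0\sqrt{a\zeta_0}\le k_0a$, where $k_0$ is a small universal constant. We take $u=1$, $\kappa=1$ and $\beta=2$. As before, the solutions are points $-v_j$ of equal norm together with their barycenter, and $A_j$ is the set where $v_j$ is the unique nearest point. The barycenter has cost $0$, and $-v_0$ has cost $a$.

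*Case $\sigma\ge M\gamma/S$.* Let $f_w(x)=(w_1,w_2)$ and $b=S/(\sqrt2M)$. Take
$$v_0=(M,0),\qquad v_1,v_2=M(\cos2\alpha,\pm\sin2\alpha),\qquad\alpha=\arcsin\frac{\gamma}{8S},$$
and give $-v_1$ and $-v_2$ the cost $a+\gamma/16$. Moving from $v_0$ out of $A_0=\{|\theta_2|<\theta_1\tan\alpha\}$ requires $b\|\mathbf p\|_2\ge bM\sin\alpha\ge\gamma/16$. Hence (H2) holds with $\tilde w=(M,0,\dots,0)$. Conditioning on $\theta_1$, we see that for every $w\in W$ the perturbed vector lies in $A_0$ with probability at most
$$\frac{2(M+\sigma)\tan\alpha}{\sigma\sqrt{2\pi}}\le(1+S/\gamma)\tan\alpha\le\frac12.$$
Therefore $G(Q_w)\ge a+\gamma/32$ for all $w\in W$.

*Case $\sigma<M\gamma/S$.* Let $f_w(x)=w$, $b=S/(M\sqrt d)$ and $X=S/\nu$. Use all the points of Lemma 8 with $q=\lceil16X^{1/8}\rceil$, so that $\log N\ge n\zeta_0/96$. Since $an\ge1$, the number $p_0=\lfloor an\rfloor/n$ lies in $[a/2,a]$. Let $\xi_1,\dots,\xi_N$ be independent Bernoulli variables with mean $p_1=p_0+8\gamma\le3/4$. For $j\ge1$, give $-v_j$ the cost
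$$a-\gamma+(\xi_j-p_0)/4\in[0,a+1/4],$$
whose mean is $a+\gamma$. Moving from $v_0$ out of $A_0$ requires $b\|\mathbf p\|_2\ge1/4$, so (H2) holds with $\tilde w=v_0$.

Let $E_j$ be the event that the empirical mean of $\xi_j$ is at most $p_0$. If the true mean were $p_0$, this event would have probability at least $1/2$, because an integer mean of a binomial law is a median. The data processing inequality thus gives
$$\tfrac12\log\frac1{\mathbb P(E_j)}-\log2\le n\,\mathrm{kl}(p_0\|p_1)\le\frac{64n\gamma^2}{p_1(1-p_1)}\le512k_0^2\,n\zeta_0.$$
For $k_0$ small, we get $\mathbb P(E_j)\ge N^{-1/2}/4$. By independence, some $E_j$ occurs with probability at least $1-e^{-\sqrt N/4}\ge1/2$. The smallest empirical cost among the $-v_j$ is then $a-\Delta$ with $\Delta\ge\gamma$. Let $j$ attain it.

If $\sigma=0$, the empirical minimizer lies outside $A_0$, and its gap is at least $a+\gamma$. Suppose that $\sigma>0$. We have $\gamma/S^2\le k_0\sqrt{\log(eX)/X}\le\sqrt2k_0X^{-1/4}$. For $k_0$ small, Markov's inequality gives
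$$1-Q_{v_j}(A_j)\le\mathbb P\Big(\sigma\|Z\|_2\ge\frac{M\sqrt d}{2q}\Big)\le\frac{4q^2\gamma^2}{S^2}\le\frac\gamma4.$$
The objective of (3) is therefore at most $a-3\Delta/4$ at $v_j$. At any $w$, it is at least $a-(1-Q_w(A_0))\Delta$. Hence $Q_{\hat w_\sigma}(A_0)\le1/4$, and $G(Q_{\hat w_\sigma})\ge a+3\gamma/4$. ∎

## 5 Conclusion

We have determined how fast a pipeline learned by experience can recover the guarantee of an approximation algorithm that it encodes. The optimal rate is reached by replacing the Gaussian perturbation with a Lipschitz envelope and penalizing the largest regret. The term of order $n^{-1/2}$ is entirely due to the unknown optimal values.

These results are statistical. Our finite procedure is exponential in $d$, and we have not tested it numerically. The lower bounds are worst-case over the pipelines allowed by the hypotheses, so a specific layer such as the spanning tree layer may admit faster rates.

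## A Proof of Theorem 2

### A.1 Background on channel capacity

After rescaling $W$, we may assume that $\sigma=1$. The mutual information is weakly continuous on the laws supported by the compact set $W$, so some input $U$ attains $\mathcal C$. Let $Y=U+Z$, let $\pi$ be the law of $Y$, and let $\imath(w,y)=\log\frac{dQ_w}{d\pi}(y)$. We use three published results.

* **(F1)** (Kemperman, 1974.) We have $\mathrm{KL}(Q_w\|\pi)\le\mathcal C$ for all $w\in W$, and $\mathrm{KL}(Q_U\|\pi)=\mathcal C$ almost surely.
* **(F2)** (Guo et al., 2005.) We have $I(U;Y)=\frac12\int_0^1\mathrm{mmse}(s)\,ds$, where $\mathrm{mmse}(s)=\mathbb E\|U-\mathbb E[U\mid\sqrt sU+Z]\|_2^2$ is nonincreasing.
* **(F3)** (Shannon's random coding bound; see Polyanskiy et al., 2010.) For every integer $N\ge1$ and real $\tau$, there are $w_1,\dots,w_N\in W$ and a partition $A_1,\dots,A_N$ of $\mathbb R^d$ with
$$1-\frac1N\sum_jQ_{w_j}(A_j)\le\mathbb P(\imath(U,Y)\le\tau)+(N-1)e^{-\tau}.$$

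### A.2 Upper bounds

*Proof of Lemma 3.* Convexity of the exponential gives $\mathbb Ee^{-\lambda h(v,x)}\le e^{-\Phi_\lambda(Ph_v)}$. Hence $F(v)=n\Phi_\lambda(Ph_v)-n\lambda P_nh_v$ satisfies $\mathbb Ee^{F(v)}\le1$. Set $\Lambda=\log\int e^Fd\pi$, so that $\mathbb Ee^\Lambda\le1$. The Donsker–Varadhan inequality and (F1) give $\int F\,dQ_w\le\mathcal C+\Lambda$ for all $w\in W$. We conclude by Jensen's inequality, since $\Phi_\lambda$ is convex. ∎

Write $\hat L(w)=P_n\ell^\sigma_w$. Since $\mathbb E\Lambda\le0$, Lemma 3 shows that any estimator $\hat v$ in $W$ satisfies
$$\Phi_\lambda(\mathbb EL(\hat v))-\lambda\,\mathbb E\hat L(\hat v)\le\mathcal C/n\qquad\text{for all }\lambda>0.\tag{9}$$
For $p\le q$, we have $\sup_{\lambda>0}\{\Phi_\lambda(q)-\lambda p\}=\mathrm{kl}(p\|q)$. As $\mathbb E\hat L(\hat w_\sigma)\le L^*$, we obtain $\mathrm{kl}(L^*\|\mathbb EL(\hat w_\sigma))\le\mathcal C/n$. Hence $\mathcal E_n\le V(\mathcal C/n)$.

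Applying (9) to a maximizer of $L-\hat L$ and using Pinsker's inequality gives $\mathbb E\sup_W(L-\hat L)\le\sqrt{\mathcal C/(2n)}$. If $w^*$ minimizes $L$ on $W$, then
$$L(\hat w_\sigma)-L^*\le\sup_W(L-\hat L)+\hat L(w^*)-L(w^*).$$
Changing one instance changes the right-hand side by at most $2/n$. McDiarmid's inequality completes the proof of part 1.

### A.3 Lower bounds

We find about $e^{\mathcal C}$ parameters that remain distinguishable after perturbation, and we hide the best one among them.

*Step 1: a code in $W$.* We bound the variance of $\imath$ with the Gaussian Poincaré inequality, an idea of Polyanskiy and Verdú (2014) also used by Zieder et al. (2022). We have $\nabla_y\imath(w,y)=w-\mathbb E[U\mid Y=y]$. By (F1), the conditional mean of $\imath(U,Y)$ given $U$ is the constant $\mathcal C$. The Poincaré inequality, applied conditionally on $U$, and (F2) give
$$\operatorname{Var}\imath(U,Y)\le\mathrm{mmse}(1)\le2\mathcal C.$$
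Suppose that $\mathcal C\ge11^3$. Put $t=\mathcal C^{2/3}$ and $N=\lceil e^{\mathcal C-2t}\rceil$. By Chebyshev's inequality and (F3) with $\tau=\mathcal C-t$, there is a code with
$$\frac1N\sum_jQ_{w_j}(A_j)\ge1-2\mathcal C^{-1/3}-e^{-t}.\tag{10}$$

*Step 2: two Bernoulli laws.* Let $z=(\mathcal C-4t)/n>0$, and let $(p,q)$ attain $V(z)$. Then $p<q<1$. We have $\mathrm{kl}(p\|q)=z$, since otherwise $q$ could be increased. Let $H$ be the log-likelihood ratio of Bernoulli$(p)$ to Bernoulli$(q)$, under the former law. We claim that $\operatorname{Var}H\le4z$.

The largest value of $H$ is $H_+=\log\frac{1-p}{1-q}$, and
$$(1-p)H_+=z+p\log(q/p)\le z+q-p.$$
The pair $(0,1-e^{-z})$ is feasible in the definition of $V(z)$, so $1-p\ge q-p\ge1-e^{-z}\ge z/(1+z)$. It follows that $H_+\le2+z$. Every real $y$ satisfies
$$y^2\le(2+\max(y,0))(e^{-y}-1+y).$$
Since $\mathbb Ee^{-H}\le1$ and $\mathbb EH=z$, we get $\mathbb EH^2\le(4+z)z$, which proves the claim.

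*Step 3: the learning problem.* Instances are vectors $\xi\in\{0,1\}^N$, and $\ell(v,\xi)=\xi_j$ for $v\in A_j$. Under $\mu_J$, the bits are independent, with mean $p$ for $\xi_J$ and mean $q$ for the others. Thus
$$L(w)=q-(q-p)Q_w(A_J).$$
Let $J$ be uniform. Given an estimator $\hat v$, let $\hat J$ be the index of the cell that contains $\hat v+Z$, for an independent $Z$. Then $\mathbb EQ_{\hat v}(A_J)=\mathbb P(\hat J=J)$.

Take as reference the law under which all bits have mean $q$. Under $\mu_J$, the log-likelihood ratio of the sample has mean $\mathcal C-4t$ and variance at most $4\mathcal C$. Splitting according to whether it exceeds $\mathcal C-3t$ gives
$$\mathbb P(\hat J=J)\le\frac{4\mathcal C}{t^2}+\frac{e^{\mathcal C-3t}}N\le4\mathcal C^{-1/3}+e^{-t}.$$
Since $L^*\le L(w_J)$, inequality (10) shows that the average excess risk is at least
$$V(z)\big(1-6\mathcal C^{-1/3}-2e^{-t}\big)\ge V(z)\big(1-7\mathcal C^{-1/3}\big).$$
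By concavity, $V(z)\ge(1-4\mathcal C^{-1/3})V(\mathcal C/n)$. Hence $\mathcal E_n\ge(1-11\mathcal C^{-1/3})V(\mathcal C/n)$. This bound is trivial for $\mathcal C<11^3$.

*Step 4: bounded capacity.* The factor above is at least $1/2$ when $\mathcal C\ge22^3$. It remains to prove $\mathcal E_n\ge kV(\mathcal C/n)$ for $\mathcal C\le22^3$. Let $w_1,w_2$ realize the diameter $\Delta$ of $W$. Then $\mathcal C\le\sup_{w\in W}\mathrm{KL}(Q_w\|Q_{w_1})\le\Delta^2/2$. Their bisector splits $\mathbb R^d$ into half-spaces $A_1\ni w_1$ and $A_2\ni w_2$, and
$$T:=Q_{w_1}(A_1)+Q_{w_2}(A_2)-1=\mathbb P(|Z_1|\le\Delta/2)\ge k\sqrt{\mathcal C}.$$
Let $\xi\in\{1,2\}$, let $\ell(v,\xi)=\mathbf 1\{v\notin A_\xi\}$, and let $\mu_J(\xi=J)=(1+\varepsilon)/2$ with $\varepsilon=1/(4\sqrt n)$. Then $L(w)=\frac{1+\varepsilon}2-\varepsilon Q_w(A_J)$. The excess risks of any $w\in W$ under $\mu_1$ and $\mu_2$ are nonnegative and add up to at least $\varepsilon T$.

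The two sample laws have divergence at most $4n\varepsilon^2=1/4$, hence total variation distance at most $1/2$. Every estimator therefore has expected excess risk at least $\varepsilon T/4\ge k\sqrt{\mathcal C/n}\ge kV(\mathcal C/n)$ under one of them. ∎
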